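# Near-Smallest Molecular Hypergraph Grammars with an Application to Graph Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar inference aims to explain a set of molecules by a small set of production rules. For strings and ordered trees, the smallest grammar can be approximated within a logarithmic factor. Two difficulties arise for graphs: (i) there is no left-to-right order along which repeats can be collected, and (ii) copying and gluing fragments destroys the width and balance of a tree decomposition. Existing methods for graphs are therefore heuristic. This paper gives a deterministic polynomial-time algorithm for molecules of bounded valence and bounded treewidth. On $n$ atoms, it outputs a grammar of size $O(g\log(2+n/g))$, where $g$ is the size of the smallest straight-line hyperedge replacement grammar of any rank. The same guarantee holds for ordinary connected graphs of bounded degree and treewidth, and it yields a logarithmic approximation of the minimum description length. The degree bound cannot be dropped: on unordered trees of depth two, approximation within $n^{1/17}$ is NP-hard.

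## 1 Introduction

A molecular hypergraph grammar (MHG) generates molecules while preserving the valence of every atom (Kajino, 2018). It is inferred by decomposing each training molecule along a tree and reading production rules off the decomposition. The result depends on the decompositions, because two copies of a fragment share rules only if they are cut in the same way. Kajino proposes, as future work, to optimize the decompositions under a criterion such as minimum description length (MDL). The basic form of this problem is the *smallest grammar problem*. For a set $\mathcal H$ of molecules, it asks for a grammar attaining

$$g(\mathcal H)=\min\{\,|\Gamma| : \Gamma\text{ is a straight-line grammar for }\mathcal H\,\}.\tag{1}$$

The problem is NP-hard already for strings, where it admits an $O(\log(n/g))$-approximation (Rytter, 2003; Charikar et al., 2005). Jeż and Lohrey (2016) extend this ratio to ordered trees of bounded rank. For graphs of bounded degree and treewidth, we know of no earlier polynomial-time algorithm with even a polylogarithmic ratio.

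Two obstacles separate graphs from strings. First, the string algorithms collect repeats by reading from left to right. Under an order on the atoms of a graph, many copies of a fragment may be partly read before any is complete. Second, the string algorithms turn repeats into rules by splitting and joining balanced trees. The same operations on tree decompositions can increase the width each time a copy is copied again.

We overcome both obstacles and obtain the logarithmic ratio for all molecules of bounded valence and treewidth. No decomposition and no ordering of the bonds at an atom is given. The grammar we compete against may use rules of any size and rank.

The proof has two main ingredients. The first is an order on the atoms whose prefixes cut almost every small fragment only at a bounded set of bonds, determined by the fragment itself. It leads to a Lempel–Ziv-type factorization with $O(g)$ factors. The second turns such a factorization into a grammar. After pasting a factor, we rebuild the decomposition in a window of *random* radius around its boundary. A fragment is then cleaned by the window with probability comparable to that of being damaged by it, so damage does not accumulate.

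## 2 Preliminaries

A hyperedge replacement grammar (HRG) has rules $(A,R)$, where $A$ is a non-terminal and $R$ is a labeled hypergraph with a sequence of external nodes (Drewes et al., 1997). A rule replaces a hyperedge labeled $A$ by $R$, identifying its attachment nodes with the external nodes. Attachment nodes are pairwise distinct, as are external nodes, and identified nodes must have equal labels. The *rank* of a grammar is the largest number of external nodes of a rule.

**Definition 1.** An HRG $\Gamma$ is a *straight-line grammar* for a finite set $\mathcal H$ if it is non-recursive, every non-terminal except the starting symbol has exactly one rule, and its language is $\mathcal H$ up to isomorphism. The *size* of an HRG is
$$|\Gamma|=\sum_{(A,R)}\Big(1+|V_R|+\sum_{e\in E_R}(1+|e|)\Big).$$

Label alphabets are part of the input. Logarithms are binary.

## 3 Molecular Hypergraph and Its Fragments

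### 3.1 Molecular Hypergraph

Following Kajino (2018), a *molecule* is a connected labeled hypergraph in which every node lies in exactly two hyperedges. Hyperedges are called *atoms* and nodes are called *bonds*. The input $\mathcal H$ consists of $m$ pairwise non-isomorphic molecules with $n$ atoms in total. We write $g=g(\mathcal H)$, and note that $m\le g$.

### 3.2 Fragments and Width

Every set of atoms that we call a *fragment* lies in one molecule, denoted $M$. Let $\delta(X)$ be the set of bonds with exactly one atom in $X$, and let $d(X)=|\delta(X)|$. Let $\partial X$ be the set of atoms of $X$ incident with $\delta(X)$. We say that $X$ *contains* a bond if it contains both of its atoms.

An *isomorphism* of fragments is a bijection between their atoms, and between the bonds incident with them, that preserves labels and incidence. It restricts to subsets and preserves $d$.

**Definition 2.** A *carving* of $M$ is a rooted binary tree whose leaves are the atoms. We identify each tree node with the set $S$ of atoms below it. The *width* of the carving is $\max_S d(S)$.

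We fix $k\ge1$ and assume that every input molecule has a carving of width at most $k$. Bounded carving width is equivalent to bounded valence together with bounded treewidth (Thilikos et al., 2000).

A fragment $X$ is determined by $\delta(X)$ up to complementation in $M$. Hence all fragments with $d(X)=O(k)$ can be listed in polynomial time. Dynamic programming over them finds a carving of width at most $k$, which we fix.

**Definition 3.** A non-empty fragment $K$ is *well-linked* if it has no partition $K=A\sqcup B$ with $d(A)<d(K)$ and $d(B)<d(K)$.

Single atoms and whole molecules are well-linked. A family of disjoint well-linked sets, each of size at most $2^t$, is *$t$-saturated* if no union of two or more members is a well-linked set of size at most $2^t$. To *$t$-saturate* a family is to perform such merges until none is possible.

## 4 MHG Inference Algorithm

### 4.1 Existing Algorithms for Strings

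Rytter (2003) and Charikar et al. (2005) first compute the LZ77 factorization, in which every factor is a letter or a copy of earlier text. It has at most $g$ factors, because the first occurrence of a non-terminal ends before any other occurrence begins. They then spend logarithmically many rules per factor. We keep this two-step plan, but each step needs a different construction.

### 4.2 Our MHG Inference Algorithm

**Ordering.** We order the atoms by calling Algorithm 1 on each molecule in turn.

> **Algorithm 1:** $\mathrm{Order}(Z)$
> 1. If $Z$ is a single atom, output it and return.
> 2. Partition $Z$ into at most $23$ parts $T$ with $|T|\le|Z|/2$ and $d(T)\le5k$ (Lemma 7).
> 3. While $M\setminus T$ has a component with fewer than $|Z|/(20k)$ atoms for some part $T$, move that component into $T$.
> 4. While some part is non-empty:
>    - Over all parts $T$, choose a smallest non-empty $L\subseteq T$ with $d(T\setminus L)\le d(T)$.
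>    - Let $L^+$ be $L$ together with the components of $T\setminus L$ that have at most $|L|$ atoms.
>    - Replace $T$ by $T\setminus L^+$ and call $\mathrm{Order}(L^+)$.

**Factorization.** A connected fragment $X$ is *copyable* if it is a single atom, or if it is isomorphic to a fragment whose atoms all precede every atom of $X$. Connected subsets of copyable fragments are copyable.

We visit the nodes $S$ of each carving bottom-up. Let $R(S)$ be $S$ minus its marked proper descendants. We *mark* $S$ if

- (i) some component of $R(S)$ is not copyable, or
- (ii) the subtrees of both children contain marked nodes, or
- (iii) $S$ is the root.

The *factors* are the components of $R(S')$, over all unmarked children $S'$ of marked nodes. A one-atom molecule is its own factor. We number the factors $X_1,\dots,X_z$ by their first atoms and put $U_i=X_1\cup\dots\cup X_i$. Every factor is copyable. Thus $X_i$ is a single atom, or has an isomorphism $\theta_i$ onto a subset of $U_{i-1}$.

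**Rule Extraction.** Let $h=\lceil\log(n/z)\rceil$. We insert the factors one by one. After step $i$ we hold partitions $\mathcal K_0,\dots,\mathcal K_h$ of $U_i$, each refining the next. The members of $\mathcal K_t$, called *level-$t$ clusters*, are well-linked and have at most $2^t$ atoms.

Windows are defined through auxiliary partitions of $U_i$, computed anew in step $i$ without randomness. Let $\mathcal B_0$ consist of singletons, and let $\mathcal B_t$ be a $t$-saturation of $\mathcal B_{t-1}$. Their members are called *tiles*. A *$t$-piece* is a connected fragment $Y\subseteq U_i$ with $|Y|\le2^t$ and $d(Y)\le7k$. Let $N_t(S)$ be the union of the tiles of $\mathcal B_t$ that meet a $t$-piece meeting $S$. This set contains $S$ and is monotone in $S$ and $t$. We write $N_t^j$ for the $j$-fold iterate. The constant $\lambda=\lambda(k)$ below is specified in Appendix A.3.

> **Algorithm 2:** Insertion of $X_i$
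> 1. Let $P$ consist of $\partial X_i$ and the first atom of $X_i$.
> 2. Draw an independent integer $r_i\ge1$ with $\Pr[r_i\ge j]=\lambda^{1-j}$.
> 3. For $t=0,\dots,h$:
>    - The *candidates* are the old level-$t$ clusters $K$ and, if $|X_i|>1$, the preimages $\theta_i^{-1}(K)$ of those with $K\subseteq\theta_i(X_i)$.
>    - *Keep* the candidates disjoint from the window $W_t=N_t^{2r_i}(P)$. Let $D_t$ be the set of atoms of $U_i$ in no kept candidate.
>    - Obtain the *fresh* clusters by $t$-saturating the updated level-$(t-1)$ clusters inside $D_t$. For $t=0$, use the singletons of $D_0$.
>    - Let $\mathcal K_t$ consist of the kept candidates and the fresh clusters.

Each fresh cluster receives binary rules that assemble it from its level-$(t-1)$ clusters. A copied cluster reuses the non-terminal of its source. Finally, each molecule is assembled from its level-$h$ clusters.

**Theoretical Result.** Theorem 1 is our main result.

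**Theorem 1.** *For every fixed $k$, there is a deterministic polynomial-time algorithm that, given molecules of carving width at most $k$, outputs a straight-line MHG for them of rank at most $10k$ and size at most*
$$2^{O(k^3)}\,g\log(2+n/g).$$

The function $x\mapsto x\log(2+n/x)$ is increasing, so Theorem 1 follows from the next two statements. Both are proved in Appendix A.

**Theorem 2.** *The factorization is computed in polynomial time, every factor satisfies $d(X_i)\le2k$, and $z\le2^{O(k)}g$.*

**Theorem 3.** *Radii $r_1,\dots,r_z$ can be found deterministically in polynomial time so that rule extraction gives a straight-line MHG of rank at most $10k$ and size at most $2^{O(k^3)}z\log(2+n/z)$.*

## 5 Application to Description Length and Graph Compression

The proofs for this section are in Appendix B.

### 5.1 Minimum Description Length

A generative grammar may be recursive and may derive molecules outside the data. A *description* of $\mathcal H$ is an arbitrary HRG $\Gamma$ together with a parse tree for each molecule. Its *length* is $|\Gamma|+m+\ell$, where $\ell$ counts the *choice steps*, that is, the parse tree nodes whose non-terminal has more than one rule.

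**Corollary 4.** *For every $b\ge1$, the output of Theorem 1 gives a description whose length is within a factor $2^{O(k^3)}\,b\log(2+n)$ of the shortest description by a grammar of rank at most $b$.*

In every output rule, external nodes have degree one and internal nodes have degree two. This is the condition under which Kajino (2018) proves validity. Identifying non-terminals with the same sequence of bond labels therefore gives a generative MHG.

### 5.2 Ordinary Graphs

We now consider hypergraphs with labeled hyperedges, ordered or unordered attachments, and no regularity condition. They include ordinary directed and undirected graphs. Here $n$ counts nodes and hyperedges, and $g$ is the size of the smallest straight-line grammar for the input.

**Corollary 5.** *For connected hypergraphs of bounded degree, hyperedge size and treewidth, a straight-line grammar of size $O(g\log(2+n/g))$ can be computed in deterministic polynomial time.*

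Bounded treewidth alone does not suffice.

**Theorem 6.** *It is NP-hard to approximate $g$ within a factor $n^{1/17}$, even for edge-labeled unordered rooted trees of depth two.*

## 6 Related Work

There are two lines of work on small grammars. One gives guarantees, for strings (Rytter, 2003; Charikar et al., 2005) and for ordered trees. The results closest to ours are those of Jeż and Lohrey (2016), who obtain a logarithmic ratio for trees of bounded rank, and Gawrychowski and Jeż (2016), who define an LZ77 factorization of trees. Theorems 1 and 2 are their counterparts for graphs.

The other line treats graphs heuristically. It includes MDL-guided search (Jonyer et al., 2004), extraction from a given tree decomposition (Aguiñaga et al., 2016; Kajino, 2018), a graph version of RePair (Maneth and Peternek, 2018), and learned decompositions (Guo et al., 2022). These methods do not come with an approximation guarantee for Eq. (1).

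Several of our tools are borrowed. Hierarchies of well-linked sets, the uncrossing in Lemma 8, and the bound $2^{d(U)}$ in its proof follow Korhonen (2025). His dynamic decomposition has amortized cost bounds, which do not apply directly here because copying a fragment also copies its potential. Important cuts are due to Marx (2006). Geometrically distributed radii are familiar from Linial and Saks (1993). Lemma 9 and the proof of Corollary 4 are in the spirit of parameter reduction for tree grammars (Lohrey et al., 2012). The wire-counting step of Theorem 6 adapts the direct-product lower bound of Find et al. (2016).

## 7 Conclusion and Future Work

We have shown that the smallest grammar problem has a logarithmic approximation on graphs of bounded degree and treewidth, and that the degree bound is necessary unless P = NP.

The algorithm is not practical as stated. Its constant is exponential in $k^3$, and the exponent of its running time grows with $k$. One direction is to reduce both dependences. Another is to settle the approximability for bounded degree and unbounded treewidth.

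## References

- S. Aguiñaga, R. Palacios, D. Chiang, T. Weninger. Growing graphs from hyperedge replacement graph grammars. CIKM, 2016.
- M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, A. Shelat. The smallest grammar problem. *IEEE Trans. Inf. Theory*, 2005.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- F. Drewes, H.-J. Kreowski, A. Habel. Hyperedge replacement graph grammars. *Handbook of Graph Grammars*, vol. 1, 1997.
- M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, J. Korhonen. Separating OR, SUM, and XOR circuits. *J. Comput. Syst. Sci.*, 2016.
- P. Gawrychowski, A. Jeż. LZ77 factorisation of trees. FSTTCS, 2016.
- M. Guo et al. Data-efficient graph grammar learning for molecular generation. ICLR, 2022.
- A. Jeż, M. Lohrey. Approximation of smallest linear tree grammar. *Inf. Comput.*, 2016.
- I. Jonyer, L. Holder, D. Cook. MDL-based context-free graph grammar induction and applications. *Int. J. Artif. Intell. Tools*, 2004.
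- H. Kajino. Molecular hypergraph grammar with its application to molecular optimization. arXiv:1809.02745, 2018.
- T. Korhonen. Dynamic treewidth in logarithmic time. arXiv:2504.02790, 2025.
- N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.
- M. Lohrey, S. Maneth, M. Schmidt-Schauß. Parameter reduction and automata evaluation for grammar-compressed trees. *J. Comput. Syst. Sci.*, 2012.
- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
- E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci.*, 1982.
- S. Maneth, F. Peternek. Grammar-based graph compression. *Inf. Syst.*, 2018.
- D. Marx. Parameterized graph separation problems. *Theor. Comput. Sci.*, 2006.
- W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theor. Comput. Sci.*, 2003.
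- D. Thilikos, M. Serna, H. Bodlaender. Constructive linear time algorithms for small cutwidth and carving-width. ISAAC, 2000.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.*, 2007.

## Appendix A: Proofs for Section 4

### A.1 Splitting and Grouping

We use the standard inequalities for cuts,
$$d(X\cup Y)+d(X\cap Y)\le d(X)+d(Y),\qquad d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y),\tag{2}$$
and the following form of the first one:
$$d(A\cup L)-d(A)\ge d(B\cup L)-d(B)\quad\text{if }A\subseteq B\text{ and }L\cap B=\emptyset.\tag{3}$$
The function $d$ is additive over components, and is positive on non-empty proper subsets of $M$. A set *crosses* $Y$ if it meets both $Y$ and its complement. A connected set that crosses $Y$ contains a bond of $\delta(Y)$. Hence at most $d(Y)$ disjoint connected sets cross $Y$.

**Lemma 7.**
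*(a) If $d(Z)>5k$, there is a partition $Z=A\sqcup B$ with $d(A)\le5k$ and $d(B)<d(Z)-k$.*
*(b) For $s\ge1$, $Z$ can be partitioned into at most $1+6|Z|/s+d(Z)/k$ sets, each of size at most $s$ and with $d\le5k$.*
*(c) A well-linked set $K$ is connected and satisfies $d(K)\le5k$.*

**Lemma 8.** *Let the fragment $U$ be a disjoint union of well-linked sets $K_1,\dots,K_q$, and put $\alpha(x)=2^{5k}(1+x/k)$.*
*(a) The $K_j$ can be divided into at most $\alpha(d(U))$ groups, each with a well-linked union.*
*(b) If $d(U)\le10k$, one can find in polynomial time a binary tree with leaves $K_1,\dots,K_q$ in which the union below every node has $d\le10k$.*

*Proof of Lemma 7.* (a) Let $S$ be a lowest carving node such that more than $2k$ bonds of $\delta(Z)$ are incident with $S\cap Z$. It is not a leaf, so there are at most $4k$ such bonds. Take $A=Z\cap S$ and $B=Z\setminus S$. At most $k$ bonds join $A$ to $B$, which gives both bounds.

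(b) While more than $s$ atoms remain, split off the remaining atoms of a lowest carving node that has more than $s/2$ of them. This removes at most $s$ atoms at a time and happens $q\le2|Z|/s$ times. The values of $d$ on the $q+1$ parts sum to at most $d(Z)+2kq$. Repeated use of (a) divides a part $T$ into at most $1+d(T)/k$ sets with $d\le5k$. The total is at most $1+3q+d(Z)/k$.

(c) The bound follows from (a). If $K=A\sqcup B$ with non-empty sides and no bond between them, then $d(A)$ and $d(B)$ are positive and sum to $d(K)$, contradicting Definition 3. ∎

*Proof of Lemma 8.* We first show that any partition $U=A\sqcup B$ can be *uncrossed*, so that it splits no $K_j$, without increasing $d(A)$ or $d(B)$. Let $K=K_j$. As $K$ is well-linked, we may assume by symmetry that $d(K\cap A)\ge d(K)$. Since $K\setminus B=K\cap A$, Eq. (2) gives $d(A\cup K)\le d(A)$ and $d(B\setminus K)\le d(B)$. We move $K$ into $A$ and continue with the next set.

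(a) If $d(U)\le5k$, then $2^{d(U)}$ groups suffice by induction. Indeed, either $U$ is well-linked, or it has an uncrossed partition whose sides both have smaller $d$. If $d(U)>5k$, uncross the partition of Lemma 7(a). Induction gives at most $2^{5k}+\alpha(d(U)-k)=\alpha(d(U))$ groups.

(b) Let $q\ge2$. If $d(U)\le5k$, split off $K_1$. Otherwise, uncross the partition of Lemma 7(a). Its sides are non-empty because both have smaller $d$ than $U$. In either case both sides have $d\le10k$, and we recurse. ∎

### A.2 Proof of Theorem 2

A set $S\subseteq Y$ is *closed in $Y$* if $d(S\cup L)>d(S)$ for every non-empty $L\subseteq Y\setminus S$. Fix a fragment $X$. A subset of $X$ is *anchored* if each of its components meets $\partial X$. It is *canonical* if it is anchored and either

- closed in $X$, or
- closed in $X\setminus S$ for some anchored set $S$ that is closed in $X$.

A bond contained in $X$ is *canonical for $X$* if it lies in $\delta(S)$ for a canonical set $S$. The *cells* of $X$ are the components left after deleting its canonical bonds. Isomorphisms preserve all these notions. A whole molecule has $\partial M=\emptyset$, so it has no canonical bond and a single cell.

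Lemma 9 puts the optimal grammar in a convenient form. Lemmata 10 and 11 show that a fragment has few cells and that our order rarely cuts a cell. Lemma 12 combines the three.

**Lemma 9.** *There is a forest of well-linked sets whose roots are the molecules, whose leaves are the atoms, and in which the children of a node partition it. Its inner nodes fall into classes $\mathcal A$ such that the members of a class are pairwise disjoint, are isomorphic, and have the same number $q(\mathcal A)$ of children. Moreover, $\sum_{\mathcal A}q(\mathcal A)\le2^{5k}g$.*

**Lemma 10.** *If $d(X)\le5k$, then $X$ has at most $\gamma=10k\cdot2^{41k}$ canonical bonds.*

**Lemma 11.** *Algorithm 1 is well defined and runs in polynomial time. Let $U$ be a prefix of the resulting order, and let $\mathcal A$ be a family of disjoint connected fragments of equal size. Then at most $145k$ members $X\in\mathcal A$ contain a bond of $\delta(U)$ that is not canonical for $X$.*

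**Lemma 12.** *There is a set $F$ of $2^{O(k)}g$ bonds whose deletion leaves only copyable components.*

*Proof of Lemma 9.* Take a smallest grammar and a derivation of each molecule. An occurrence of a hyperedge $e$ derives a set of atoms with $d\le|e|$. The sets derived by different occurrences of one rule are disjoint, and the derivation provides isomorphisms between them.

We process the rules bottom-up and partition each derived set $X$ into at most $\alpha(d(X))$ well-linked sets. Consider one occurrence of a rule $(A,R)$. The hyperedges of $R$ already partition its atoms into at most $\sum_{e\in E_R}2^{5k}(1+|e|)$ well-linked sets. Group these by Lemma 8(a), or into a single group for a starting rule. Use the same grouping in all other occurrences of the rule.

Each group with at least two members becomes an inner node, and its copies form a class. Summing over the rules gives the bound. ∎

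*Proof of Lemma 10.* Let $P$ and $Q$ be disjoint vertex sets of a multigraph. An inclusion-minimal edge cut between them is *important* if no cut of at most the same size leaves a strictly larger set reachable from $P$. There are at most $4^x$ important cuts of size at most $x$ (Cygan et al., 2015, Theorem 8.11).

We may assume $X\ne M$. Let $S$ be non-empty, anchored and closed in some $Y\subseteq X$, and put $P=S\cap\partial X$. Then $\delta(S)$ separates $P$ from $M\setminus Y$, and the set reachable from $P$ is exactly $S$. By closedness, every cut with a strictly larger reachable set has more than $d(S)$ bonds. So $\delta(S)$ is minimal and important. Closedness also gives $d(S)\le d(Y)$.

Hence at most $2^{5k}4^{d(Y)}$ anchored sets are closed in $Y$. For $Y=X$ this is at most $2^{15k}$. For each such $S$ we have $d(X\setminus S)\le10k$, which gives at most $2^{25k}$ further sets. In total there are at most $2^{41k}$ canonical sets, each with $d\le10k$. ∎

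*Proof of Lemma 11.* **Invariants.** We show that every call satisfies the following, where (I2) holds throughout Step 4.

- (I1) $d(Z)\le10k$, and every component of $M\setminus Z$ has at least $|Z|/(20k)$ atoms.
- (I2) Every part $T$ has $|T|<|Z|$ and $d(T)\le5k$, and every component of $M\setminus T$ has at least $|Z|/(20k)$ atoms.

The initial call $Z=M$ satisfies (I1). Given (I1), Step 2 is Lemma 7(b) with $s=|Z|/2$.

A component $C$ moved in Step 3 lies in $Z$, since otherwise it would contain a component of $M\setminus Z$. All bonds of $\delta(C)$ lead to $T$. The move therefore lowers $d(T)$ and does not raise $d$ on any other part. Each part grows at most $5k$ times, and ends with at most $3|Z|/4$ atoms. So (I2) holds at the start of Step 4.

Consider an iteration of Step 4. Every component $L_1$ of $L$ is adjacent to $M\setminus T$. Otherwise $d((T\setminus L)\cup L_1)<d(T\setminus L)\le d(T)$, and $L\setminus L_1$ would be a smaller non-empty choice. Every component of $T\setminus L$ is adjacent to $L$ or to $M\setminus T$. Hence every component of the complement of $T\setminus L^+$ contains a component of $M\setminus T$. Also $d(T\setminus L^+)\le d(T\setminus L)\le5k$, so (I2) is preserved.

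The set $T\setminus L$ has at most $5k$ components, so $|L^+|\le6k|L|$. Moreover, $d(L^+)\le d(T)+d(T\setminus L^+)\le10k$. Every component of $M\setminus L^+$ contains a component of $M\setminus T$, or a component of $T\setminus L^+$, and the latter have more than $|L|$ atoms. So $L^+$ satisfies (I1).

The calls form a tree with at most $2n$ nodes, and $L$ is found by listing the sets $T\setminus L$ with $d\le5k$. The running time is therefore polynomial.

**Exceptional members.** Let $a$ be the common size of the members of $\mathcal A$. Consider the moment when the last atom of $U$ is output. Let $M=Z_0\supset Z_1\supset\cdots$ be the arguments of the active calls. Their current parts partition $M\setminus U$, so each bond of $\delta(U)$ lies in $\delta(T')$ for a current part $T'$.

Let $j$ be the least index with $|Z_j|\le20ka$. Call $X\in\mathcal A$ *exceptional* if it meets $Z_j$, or if it contains a bond of $\delta(T')$ for a current part $T'$ of call $j-1$. At most $20k$ members lie inside $Z_j$, at most $10k$ cross it, and at most $23\cdot5k$ are of the last kind. This gives at most $145k$ exceptional members.

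**The other members.** Let $X$ be non-exceptional and contain a bond $e\in\delta(U)$. Then $e\in\delta(T')$ for a current part $T'$ of a call $i\le j-2$. Let $L$ be the set last chosen in that call, so that $L^+=Z_{i+1}$. Let $T$ be the value of the part $T'$ just before $L^+$ was removed. Since $|Z_{i+1}|>20ka$, we have $|L|>a$. By (I2), all components of $M\setminus T$ have more than $a$ atoms.

Put $S=X\setminus T$. A component of $S$ that misses $\partial X$ would be a whole component of $M\setminus T$, so $S$ is anchored. For non-empty $L'\subseteq X\cap T$, minimality of $|L|$ gives $d(T\setminus L')>d(T)$. Taking complements and applying Eq. (3) gives $d(S\cup L')>d(S)$. Thus $S$ is closed in $X$.

*Case 1: $T'=T$.* Then $e\in\delta(S)$, so $e$ is canonical.

*Case 2: $T'=T\setminus L^+$.* Put $S'=X\cap T'$, so that $e\in\delta(S')$. The components of $T'$ have more than $a$ atoms, so $S'$ is anchored. It remains to show that $S'$ is closed in $X\setminus S=X\cap T$.

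Let $L'\subseteq X\cap L^+$ be non-empty, and write $L_1=L'\cap L$ and $C=L'\setminus L$. No bond joins $C$ to $T'$, so $d(T'\cup C)=d(T')+d(C)$. If $L_1\ne\emptyset$, then $L\setminus L_1$ is non-empty and smaller than $L$, so
$$d((T\setminus L)\cup L_1)>d(T)\ge d(T\setminus L).$$
Eq. (3) then gives $d(T'\cup C\cup L_1)>d(T'\cup C)$. Since $C$ or $L_1$ is non-empty, we conclude that $d(T'\cup L')>d(T')$. One more use of Eq. (3) gives $d(S'\cup L')>d(S')$. Hence $e$ is canonical. ∎

*Proof of Lemma 12.* Call an inner node of the forest of Lemma 9 *new* if one of its cells is not copyable. We bound the number of new members of a class $\mathcal A$.

Fix one member and isomorphisms from it to all members. By Lemma 10 it has at most $\gamma+1$ cells. For one of these cells, let $C_X$ be its image in $X\in\mathcal A$. Choose $X^*$ so that the last atom of $C_{X^*}$ is as early as possible, and let $U$ be the prefix ending at that atom.

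For $X\ne X^*$, the set $C_X$ is not contained in $U$. If it is disjoint from $U$, then it is copyable from $C_{X^*}$. Otherwise it crosses $U$. Since $C_X$ is connected through non-canonical bonds, $X$ then contains a non-canonical bond of $\delta(U)$. By Lemma 11, $\mathcal A$ has at most $(145k+1)(\gamma+1)$ new members.

For every child $X'$ of a new node, put $\delta(X')$ and the canonical bonds of $X'$ into $F$. Then
$$|F|\le(145k+1)(\gamma+1)(5k+\gamma)\sum_{\mathcal A}q(\mathcal A)\le2^{O(k)}g.$$

Let $K$ be a component left after deleting $F$. It lies in the only cell of a root. Whenever it lies in a cell of a new node, it also lies in a cell of one of that node's children. Descending the forest, we find that $K$ is a single atom or lies in a copyable cell. ∎

*Proof of Theorem 2.* An unmarked carving node $S'$ has at most one maximal marked descendant, because the lowest common ancestor of two would be marked by rule (ii). Hence $d(R(S'))\le2k$, and $R(S')$ has at most $2k$ components. Each marked node therefore produces at most $4k$ factors, each with $d\le2k$.

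The sets $R(S)$ of marked nodes are disjoint. If $S$ is marked by rule (i), then $R(S)$ contains a bond of $F$, by Lemma 12. So there are at most $|F|$ such nodes. In the forest of marked nodes, those marked by rule (ii) are branching nodes, and every non-root leaf is marked by rule (i). So rule (ii) also marks at most $|F|$ nodes. Thus $z\le4k(2|F|+m)\le2^{O(k)}g$.

Every fragment tested for copyability has $d\le4k$. We compare it with all fragments with $d\le4k$, using polynomial-time isomorphism testing for colored graphs of bounded degree (Luks, 1982). ∎

### A.3 Proof of Theorem 3

Put
$$\mu=\alpha(42k^2)+7k,\qquad\beta=\alpha(72k^2\mu),\qquad\nu=(\mu+1)^{44k^2},\qquad\lambda=2\nu^2.$$
All four are at most $2^{O(k^3)}$. We twice use the following consequence of Lemma 8(a).

> (∗) If a fragment $U$ with $|U|\le2^t$ is a union of members of a $t$-saturated family, then it consists of at most $\alpha(d(U))$ members.

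Indeed, saturation forces every group in Lemma 8(a) to be a single member.

Lemmata 13 and 14 concern one insertion step $i$. Lemma 15 shows that the number of clusters in a piece stays bounded over all steps.

**Lemma 13.** *(a) A fragment $Y\subseteq U_i$ with $|Y|\le2^t$ and $d(Y)\le7k$ meets at most $\mu$ tiles of $\mathcal B_t$. (b) For $j\ge1$, the set $N_t^j(P)$ consists of at most $3k\nu^j$ tiles.*

**Lemma 14.** *Algorithm 2 maintains nested partitions, and $D_t\subseteq N_t^{2r_i+1}(P)$. Every $t$-piece contains at most $\beta$ fresh level-$t$ clusters.*

For a $t$-piece $Y\subseteq U_i$, let $\rho$ be the least positive integer with $Y\subseteq N_t^{2\rho}(P)$, or $\infty$ if there is none. It does not depend on the radii. Define recursively
$$v_{i,t}(Y)=\begin{cases}0&\text{if }Y\cap P\ne\emptyset,\\ u_{i-1,t}(\theta_i(Y))&\text{if }Y\subseteq X_i\setminus P,\\ u_{i-1,t}(Y)&\text{if }Y\subseteq U_{i-1},\end{cases}$$
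$$u_{i,t}(Y)=\mathbf 1[r_i<\rho]\,v_{i,t}(Y)+\mathbf 1[r_i\ge\rho-1]\,\beta.\tag{4}$$
The three cases are exhaustive because $Y$ is connected.

**Lemma 15.** *After step $i$, a $t$-piece $Y$ contains at most $u_{i,t}(Y)$ level-$t$ clusters, and $\mathbb E[u_{i,t}(Y)]\le\lambda\beta$.*

*Proof of Lemma 13.* (a) At most $7k$ tiles cross $Y$. Removing them from $Y$ leaves a union of tiles with $d\le7k+35k^2\le42k^2$. Apply (∗).

(b) Fix a tile $Q$. For a $t$-piece $Y$ meeting $Q$, let $\bar Y$ be the union of the tiles meeting $Y$. It is connected, has at most $\mu$ tiles, and satisfies $d(\bar Y)\le42k^2$.

We can grow $\bar Y$ from $Q$ as follows. Take the first bond that leaves the current set and has not been declared. Either declare it to be in $\delta(\bar Y)$, or add the tile at its other end. The sequence of decisions determines $\bar Y$, and has fewer than $\mu$ additions and at most $42k^2$ declarations. So there are at most $(\mu+1)^{42k^2+1}$ possible sets $\bar Y$, and $N_t(Q)$ has at most $\nu$ tiles. The claim follows by iteration, since $|P|\le3k$. ∎

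*Proof of Lemma 14.* We have $W_{t-1}\subseteq W_t$, because the same radius is used at all levels. A kept level-$t$ candidate is therefore a union of kept level-$(t-1)$ candidates. Hence $D_t$ is a union of updated level-$(t-1)$ clusters, and the partitions remain nested.

We claim that an atom $x$ in no candidate lies in $W_t$. Such an atom belongs to $X_i$, and if $|X_i|=1$ then $x\in P$. Otherwise $\theta_i(x)$ lies in an old cluster $K$ that crosses $\theta_i(X_i)$. The component of $K\cap\theta_i(X_i)$ containing $\theta_i(x)$ has $d\le5k+2k$ and meets $\partial\theta_i(X_i)$. Its preimage is a $t$-piece meeting $P$, which proves the claim.

Thus $D_t$ is the union of $W_t$ and the candidates that cross $W_t$. Candidates are $t$-pieces, so $D_t\subseteq N_t(W_t)$.

Now let $Y$ be a $t$-piece. It meets at most $\mu$ tiles, and $W_t$ is a union of tiles. A candidate that crosses $W_t$ and meets $Y$ must cross one of these $\mu$ tiles, so there are at most $5k\mu$ such candidates. By Eq. (2),
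$$d(Y\cap D_t)\le7k+5k\mu+25k^2\mu.$$
At most $7k$ fresh clusters cross $Y$. Removing them from $Y\cap D_t$ leaves the union of the fresh clusters contained in $Y$, with $d\le72k^2\mu$. Apply (∗). ∎

*Proof of Lemma 15.* We use induction on $i$. If $r_i\ge\rho$, then $Y\subseteq W_t$, so $Y$ contains no kept cluster. This always happens when $Y$ meets $P$, since then $\rho=1$. If $r_i<\rho$, the kept clusters in $Y$ correspond to old clusters in $Y$ or in $\theta_i(Y)$. There are at most $v_{i,t}(Y)$ of those.

If $Y$ contains a fresh cluster, then it meets $N_t^{2r_i+1}(P)$. It then lies in $N_t^{2r_i+2}(P)$, so $r_i\ge\rho-1$. Together with Lemma 14, this proves the first claim.

Let $p=\Pr[r_i\ge\rho]$. The geometric law gives $\Pr[r_i\ge\rho-1]\le\lambda p$. The variable $v_{i,t}(Y)$ depends only on $r_1,\dots,r_{i-1}$. Hence Eq. (4) gives
$$\mathbb E[u_{i,t}(Y)]\le(1-p)\lambda\beta+\lambda p\beta=\lambda\beta.\qquad∎$$

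*Proof of Theorem 3.* **The grammar.** Apply Lemma 8(b) to each fresh level-$t$ cluster with $t\ge1$ and its level-$(t-1)$ clusters. Apply it also to each molecule and its final level-$h$ clusters.

Every inner node $Z=A\sqcup B$ of these trees receives a non-terminal of rank $d(Z)\le10k$. Its rule has node set $\delta(A)\cup\delta(B)$, external nodes $\delta(Z)$, and one hyperedge for each of $A$ and $B$. Single atoms are terminal hyperedges. Copied clusters use the symbols of their sources, attached according to $\theta_i$. By induction, every cluster is derived by its symbol. We add one starting rule per molecule. All rules have size $O(k)$.

**Its size.** For $t\ge1$, step $i$ creates at most as many rules at level $t$ as there are level-$(t-1)$ clusters in $D_t$. Each such cluster lies inside, or crosses, a tile of $\mathcal B_{t-1}$ contained in $N_t^{2r_i+1}(P)$. By Lemma 15, their number is at most
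$$J_{i,t}=\sum_{Q\in\mathcal B_{t-1}}\mathbf 1\big[Q\subseteq N_t^{2r_i+1}(P)\big]\,\big(v_{i,t-1}(Q)+\beta+5k\big).$$
By Lemmata 7(b) and 13(a), a tile of $\mathcal B_t$ consists of at most $18\mu$ tiles of $\mathcal B_{t-1}$. Lemma 13(b) and the independence of $r_i$ from $v_{i,t-1}$ give
$$\mathbb E[J_{i,t}]\le54k\mu\,(\lambda\beta+\beta+5k)\sum_{r\ge1}\lambda^{1-r}\nu^{2r+1}=54k\mu\,(\lambda\beta+\beta+5k)\,\lambda\nu.$$

The number of final level-$h$ clusters is at most $J=\sum_{Q\in\mathcal B_h}(u_{z,h}(Q)+5k)$, with $\mathcal B_h$ taken from step $z$. Since $2^h\ge n/z$, Lemma 7(b) divides the molecules into at most $m+6z\le7z$ sets of size at most $2^h$ with $d\le5k$. So $|\mathcal B_h|\le7z\mu$, and $\mathbb E[J]\le7z\mu(\lambda\beta+5k)$.

The number of rules is therefore at most $\Phi=m+J+\sum_{i,t}J_{i,t}$, and
$$\mathbb E[\Phi]\le2^{O(k^3)}z(1+h)\le2^{O(k^3)}z\log(2+n/z).$$

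**Derandomization.** There are polynomially many pieces, and all radii $r_i\ge n$ have the same effect. When some radii are fixed, the others remain independent. Eq. (4) then computes the conditional expectations of all $u_{i,t}(Y)$, and hence of $\Phi$, exactly in polynomial time. We fix $r_1,\dots,r_z\in\{1,\dots,n\}$ in turn so that the conditional expectation of $\Phi$ never increases. Saturation also takes polynomial time, by listing the fragments with $d\le5k$. ∎

## Appendix B: Proofs for Section 5

*Proof of Corollary 4.* A straight-line grammar $\Gamma$ gives a description of length at most $3|\Gamma|$. It therefore suffices to turn a description of rank at most $b$ and length $|\Gamma|+m+\ell$ into a straight-line grammar of size $O(b(|\Gamma|+m+\ell))$.

Define inductively a non-terminal to be *fixed* if it has one rule and all non-terminals in that rule are fixed. Call it a *link* if it has one rule and exactly one non-terminal hyperedge in that rule is not fixed. Delete the subtrees of fixed non-terminals from the parse trees, keeping the roots. Call the roots and the remaining non-link nodes *essential*. Every non-root essential node is a choice step or has at least two remaining children. So there are at most $2\ell+m$ essential nodes.

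We keep the rules of fixed non-terminals. For every rule $p$ in use, with $q_p$ non-fixed non-terminal hyperedges, we introduce a symbol $p^\circ$. It derives everything generated from $p$, except the subtrees of its $q_p$ nearest essential descendants. This part depends only on $p$. Its external nodes are those of $p$ and of these descendants, so its rank is at most $b(q_p+1)$.

The rule of $p^\circ$ is obtained from $p$ by replacing each link hyperedge by the symbol of that link's rule, and deleting the other non-fixed non-terminal hyperedges. These rules have total size $O(b|\Gamma|)$.

Finally, each essential node with rule $p$ receives its own rule, which joins $p^\circ$ to its nearest essential descendants. These rules have total size $O(b(\ell+m))$. ∎

*Proof of Corollary 5.* Given $G$, let $\hat G$ be the molecule whose atoms are the nodes and hyperedges of $G$ and whose bonds are the incidences. An incidence is labeled by its position if attachments are ordered. The carving width of $\hat G$ is bounded by a constant $k$.

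A grammar for $G$ of size $g$ gives one for $\hat G$ of size $O(kg)$. For this, let each non-terminal stand for the hyperedges and internal nodes that it derives. Each of its external nodes accounts for at most $k$ boundary bonds.

Conversely, consider a fragment $X$ derived in the grammar that Theorem 1 produces for $\hat G$. Let $G[X]$ consist of the nodes in $X$ and the hyperedges in $X$ with their attachment nodes. Its external nodes are the nodes of $G$ that are ends of bonds of $\delta(X)$.

The hypergraph $G[X]$ is determined by the symbol deriving $X$ and by the partition of $\delta(X)$ according to these ends. For a rule $X=A\sqcup B$, this information determines the corresponding partitions for $A$ and $B$. The hypergraphs $G[A]$ and $G[B]$ share only external nodes, and their union is $G[X]$. So one copy of each rule for each partition that occurs gives a straight-line grammar for $G$. Since $d(X)\le10k$, the size grows by a factor depending only on $k$. ∎

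*Proof of Theorem 6.* For every $\varepsilon>0$, it is NP-hard to estimate the chromatic number $\chi$ of a $p$-vertex graph within a factor $p^{1-\varepsilon}$ (Zuckerman, 2007). We reduce from this problem.

**Trees and circuits.** Let $Q$ be a non-negative integer matrix with no zero row. The tree $T(Q)$ has one child of the root for each row $x$, reached by an edge labeled $x$. This child has $Q_{xy}$ leaves reached by edges labeled $y$, for each column $y$. Row and column labels are distinct, and edges point away from the root.

A *circuit* is an acyclic multigraph of gates and wires, with an input source for each column and an output sink for each row. It *computes* $Q$ if it has exactly $Q_{xy}$ paths from $y$ to $x$. A circuit with $s$ wires gives a grammar for $T(Q)$ of size $O(s)$, with one non-terminal of rank one per gate.

Conversely, a grammar of size $g$ gives a circuit with at most $2g$ wires. Take one gate for each node of each right-hand side, and add the following wires:

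- from each external node of a rule to the corresponding attachment node of every hyperedge carrying that rule's non-terminal;
- from input $y$ to the tail of every terminal edge labeled $y$;
- to output $x$ from the internal node that creates the tree vertex of row $x$.

The paths from $y$ to $x$ then correspond to the $y$-labeled edges below that vertex.

**A hard matrix that is a difference of easy ones.** Choose $t$ with $p^2\le2^t<2p^2$, and put $N=2^{2t}$. For $u,v\in\mathbb F_{2^t}^2$, let $A_{uv}=1$ if $u+v=(s,s^3)$ for some $s$, and let $A_{uv}=0$ otherwise. The matrix $A$ has $N^{3/2}$ ones. Two distinct columns share at most two rows, because for $a\ne0$ the equation $s^3+(s+a)^3=c$ is quadratic in $s$.

Since $A_{uv}$ depends only on $u+v$, we have $NA=HDH$. Here $H$ is the Sylvester–Hadamard matrix, and $D$ is diagonal with integer entries of absolute value at most $\sqrt N$. The fast Hadamard transform and repeated doubling compute this product with $O(N\log N)$ wires carrying signs $\pm1$. Split each gate into two according to the sign of the path reaching it. This gives
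$$NA=B^+-B^-,$$
where $B^+$ and $B^-$ are non-negative, have entries at most $N^{3/2}$, and have circuits with $O(N\log N)$ wires.

**The instance.** Let $Q$ consist of $p\times p$ blocks of order $N$. Block $(i,i)$ is $NA$. For $i\ne j$, block $(i,j)$ is $0$ if $i$ and $j$ are adjacent, and is $B^+$ otherwise. The tree $T(Q)$ has size $n=O(p^2N^{7/2})=O(p^{16})$.

**Upper bound.** Fix an optimal coloring, and let $\xi_j$ be the vector of inputs of block $j$. If $i$ lies in the color class $I$, then output block $i$ equals
$$NA\sum_{j\in I}\xi_j+\sum_{j\in I\setminus\{i\}}B^-\xi_j+\sum_{j\notin I,\ j\not\sim i}B^+\xi_j.$$
The first term is computed once per class, and $B^\pm\xi_j$ once per vertex. Hence
$$g=O(\chi N^{3/2}+pN\log N+p^2N)=O(\chi N^{3/2}).$$

**Lower bound.** Take any circuit for $Q$. For each $i$ and each pair with $A_{uv}=1$, choose a path from input $(i,v)$ to output $(i,u)$. On this path, select the last wire whose tail is reached by no other input of block $i$.

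The head of the selected wire is the output itself, or is reached by two inputs of block $i$. In both cases it reaches at most two outputs of block $i$. So a wire is selected at most twice for each $i$, and at least $N^{3/2}/2$ wires are selected for each $i$.

If one wire is selected for both $i$ and $j$, then block $(i,j)$ is non-zero, so $i$ and $j$ are not adjacent. Thus each wire defines an independent set, and these sets cover every vertex at least $N^{3/2}/2$ times. The fractional chromatic number is at least $\chi/(1+\ln p)$ (Lovász, 1975). Hence
$$g=\Omega(\chi N^{3/2}/\log p).$$

An $n^{1/17}$-approximation of $g$ would therefore estimate $\chi$ within $O(p^{16/17}\log p)$, which is NP-hard. ∎
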